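\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Range of optimal values in interval absolute value linear programming without basis stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst case optimal value of an absolute value linear program with interval data lies between two known bounds, one given by an auxiliary problem and the other by an iterative update of signs. The lower bound is known to be exact under nondegenerate basis stability. We ask whether the optimal basis really has to stay fixed, and we show that it does not. If every realization has a unique optimal solution that depends continuously on the data, then both bounds are exact and the worst case occurs at the endpoints of the intervals. If the linear relaxation has this property, then in addition every realization has a single local optimum, and each of the best and worst case values can be found by solving at most $\exp(2\sqrt{n})$ linear programs in expectation, where $n$ is the number of variables. Among open conditions on the relaxation that do not depend on the position of the origin, uniqueness is also necessary for the exactness of either bound.
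\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Absolute value linear programming.}
An absolute value linear programming (AVLP) problem \cite{HlaHar,Man} can be written as
\begin{align}\label{avlp}
f(A,b,c,D)=\max\ c^Tx \st Ax-D|x|\leq b,
\end{align}
with $A,D\in\R^{m\times n}$ and $D\geq0$. It is a linear programming (LP) problem within each orthant, but it can have exponentially many local optima and is NP-hard. Hlad\'{\i}k~\cite{Hla2025} investigated the range of its optimal value when the data vary in intervals. His main theorem assumes that one basis is optimal for all the data. We determine which part of this assumption is needed.

\paragraph{Notation.}
We write $e$ for the vector of ones, $e_k$ for the $k$th unit vector, and $\diag(t)$ for the diagonal matrix with diagonal~$t$. The rows of $M$ indexed by a set $B$ form the matrix~$M_B$. Inequalities, absolute values and signs are meant entrywise, with the convention $\sgn(0)=1$.

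\paragraph{Interval computation.}
An interval matrix $\bm{A}=[\ul{A},\ol{A}]$ consists of all matrices $A$ with $\ul{A}\leq A\leq\ol{A}$. Its midpoint is $A_c=\frac12(\ul{A}+\ol{A})$ and its radius is $A_\Delta=\frac12(\ol{A}-\ul{A})$. The same symbols are used for vectors.

\paragraph{Preliminaries.}
We need two classical tools. First, for every continuous map $r\colon[-1,1]^n\to\R^n$ there is $t\in[-1,1]^n$ such that
\begin{align}\label{brouwer}
\diag(t)\,r(t)=|r(t)|.
\end{align}
This is Brouwer's theorem applied to the map that projects $t+r(t)$ onto the cube.

Second, an orientation of the edges of the $n$-cube is an \emph{acyclic unique sink orientation} if it has no directed cycle and every nonempty face has exactly one sink. Given an oracle listing the outgoing edges of a vertex, the Random-Facet algorithm finds the sink of the whole cube after evaluating at most $\exp(2\sqrt{n})$ vertices in expectation~\cite{Gar}.

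\paragraph{Interval AVLP problem.}
Let $\bm{A},\bm{b},\bm{c},\bm{D}$ be given, with $\ul{D}\geq0$. The \emph{interval AVLP problem} is the family of problems \eqref{avlp}, called realizations, with data taken from these intervals. The supremum $\ol{f}$ and the infimum $\ul{f}$ of their optimal values are the \emph{best case} and the \emph{worst case} optimal values. By~\cite{Hla2025},
\begin{align}
\label{best}
\ol{f}&=\max\ c_c^Tx+c_\Delta^T|x| \st A_cx-(A_\Delta+\ol{D})|x|\leq\ol{b},\\
\label{lower}
\ul{f}\geq\ul{f}^L&:=\max\ c_c^Tx-c_\Delta^T|x| \st A_cx+(A_\Delta-\ul{D})|x|\leq\ul{b}.
\end{align}
The same paper obtains an upper bound $\ul{f}^U\geq\ul{f}$ from the realizations
\begin{align}\label{worstFam}
\max\ (c_c-\diag(t)c_\Delta)^Tx \st (A_c+A_\Delta\diag(t))x-\ul{D}|x|\leq\ul{b},
\end{align}
where $t\in[-1,1]^n$. One starts with $t^0=0$, takes for $t^{k+1}$ the sign of the optimal solution computed at $t^k$, and stops once the optimal value fails to decrease. The smallest value found is~$\ul{f}^U$. Neither bound is exact in general.

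The \emph{relaxation} of the interval AVLP problem is the family of LP problems
\begin{align}\label{lp}
\max\ c^Tx \st Mx\leq b
\end{align}
with $b\in\bm{b}$, $c\in\bm{c}$ and
$$
M\in\bm{M}:=[A_c-A_\Delta-\ol{D},\,A_c+A_\Delta+\ol{D}].
$$
A basis is a set $B$ of $n$ rows such that $M_B$ is nonsingular. It is optimal if $M_B^{-1}b_B$ is feasible and $M_B^{-T}c\geq0$. The problem is \emph{$B$-stable} if $B$ is an optimal basis for all realizations of the relaxation, and \emph{nondegenerate $B$-stable} if moreover $M_B^{-T}c>0$ for all of them. In the latter case $\ul{f}=\ul{f}^L$ by \cite[Theorem~2]{Hla2025}.

\paragraph{The goal: Exactness when the basis changes.}
Basis stability excludes two different events. The optimal vertex cannot run into a new constraint, and, in the nondegenerate case, it cannot tie with another vertex. The first event is hard to avoid when $\bm{b}$ is wide. Which of the two makes the bounds fail?

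We call a family of optimization problems \emph{solution stable} if each member has exactly one optimal solution and this solution is a continuous function of the parameters of the family. The active constraints and the signs of the solution are free to change. Our answer has three parts.
\begin{itemize}
\item A solution stable interval AVLP problem satisfies $\ul{f}^L=\ul{f}=\ul{f}^U$ (Theorem~\ref{thmExact}).
\item If the relaxation is solution stable, then so is the interval AVLP problem, each realization has only one local optimum, and $\ol{f}$ and $\ul{f}$ are computable in expected subexponential time (Theorems~\ref{thmLocal} and~\ref{thmAlg}).
\item An open condition on the relaxation, independent of the position of the origin, guarantees the exactness of either bound if and only if it excludes ties (Theorem~\ref{thmNec}).
\end{itemize}

Basis stability is a standard assumption in interval LP \cite{Bee,Hla2014}, and it was carried over to AVLP in \cite{Hla2025,HlaHar}. In the language of robust optimization, $\ul{f}^L=\ul{f}$ says that a static solution is as good as an adjustable one; Marandi and den Hertog~\cite{MarHer} prove this for convex problems. Deriving such a minimax equality from a fixed point is a classical idea~\cite{Deb}. What we add is that the fixed point can be moved to a vertex of the cube and that the corresponding solution is unique. This is what makes the iterative method exact and excludes other local optima. Our models are Rohn's sign accord method for interval equations~\cite{Roh} and the cube orientations of \cite{StiWat,SzaWel}. The algorithms are analogous to strategy iteration for stochastic games \cite{HofKar,Lud}.

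%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General results}

\paragraph{A parametric problem.}
For $t\in[-1,1]^n$, consider the problem
\begin{align}\label{par}
\max\ c^Tx+h^T|x|+g^T\diag(t)x \st Ax+H|x|+G\diag(t)x\leq b,
\end{align}
where $A,G,H\in\R^{m\times n}$ and $c,g,h\in\R^n$ have arbitrary signs. Throughout this section we assume that this family is solution stable. Its optimal solution is denoted by $x(t)$ and its optimal value by~$\varphi(t)$.

If $x_j(t)=0$, then changing $t_j$ keeps $x(t)$ feasible. We first show that it also keeps $x(t)$ optimal.

\begin{lemma}\label{lmmZero}
Let $t,t'\in[-1,1]^n$ and $z=x(t)$. If $\diag(t')z=\diag(t)z$, then $x(t')=z$.
\end{lemma}

\begin{proof}
Let $Z$ be the convex set of all $u\in[-1,1]^n$ with $\diag(u)z=\diag(t)z$. The point $z$ is feasible for every $u\in Z$, and its slacks do not depend on~$u$. Choose $\varepsilon>0$ so small that, for all $u\in Z$ and $\|d\|_\infty\leq\varepsilon$, the constraints inactive at $z$ hold at $z+2d$, and
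\begin{align}\label{double}
|z+2d|-|z|=2\,(|z+d|-|z|).
\end{align}
The latter holds as soon as $2\varepsilon\leq|z_j|$ for all nonzero~$z_j$.

Suppose that $u\in Z$ and $x(u)=z+d$ with $\|d\|_\infty\leq\varepsilon$. The step from $z$ to $z+d$ does not decrease the objective and does not increase the left-hand side of any constraint active at~$z$. By \eqref{double}, the step from $z$ to $z+2d$ doubles all these changes. Hence $z+2d$ is feasible and at least as good as $z+d$, and uniqueness gives $d=0$.

Thus the continuous function $\|x(u)-z\|_\infty$ on $Z$ takes no value in $(0,\varepsilon]$. It vanishes at $u=t$, so it vanishes on the whole connected set~$Z$.
\end{proof}

\paragraph{Sign accord.}
Let $p,q\in[-1,1]^n$. We call $z$ a \emph{$(p,q)$-accord point} if $z=x(t)$ for some $t\in[-1,1]^n$ such that
$$
t_j=p_j\ \mbox{ whenever } z_j>0,\qquad t_j=q_j\ \mbox{ whenever } z_j<0.
$$
By Lemma~\ref{lmmZero}, we then have $z=x(t)$ for every such~$t$. In particular, $z$ is an $(e,-e)$-accord point if and only if $z=x(\sgn(z))$.

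\begin{proposition}\label{propAccord}
For all $p,q\in[-1,1]^n$ there is exactly one $(p,q)$-accord point.
\end{proposition}

\begin{proof}
The substitution $t=\frac12(p+q)+\frac12\diag(p-q)\tau$ gives a solution stable family of the form \eqref{par} with parameter $\tau\in[-1,1]^n$. Its $(e,-e)$-accord points are the $(p,q)$-accord points of the original family. So we may assume $p=e$ and $q=-e$.

Define $o\colon\{\pm1\}^n\to\{\pm1\}^n$ by
$$
o(s):=\diag(s)\sgn(x(s)).
$$
The accord points are the vectors $x(s)$ with $o(s)=e$, so it suffices to prove that $o$ is a bijection.

Let $\sigma\in\{\pm1\}^n$. Applying \eqref{brouwer} to $r(t)=\diag(\sigma)x(t)$, we get $t$ such that $z:=x(t)$ satisfies $\diag(t)z=\diag(\sigma)|z|$. Put $s:=\diag(\sigma)\sgn(z)$. Then $\diag(s)z=\diag(t)z$, so $x(s)=z$ by Lemma~\ref{lmmZero}, and $o(s)=\sigma$. Hence $o$ maps a finite set onto itself, and it is a bijection.
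\end{proof}

Uniqueness of the accord point allows us to compare two optimal values after solving only one of the problems. Part~(ii) below is the substantial one: a change of the data that is unfavourable to the current optimal solution cannot raise the optimal value.

\begin{proposition}\label{propComp}
Let $G\geq0$ and $g\leq0$. Let $t,t'\in[-1,1]^n$ and $z=x(t)$.
\begin{enumerate}[(i)]
\item If $\diag(t')z\leq\diag(t)z$, then $\varphi(t')\geq\varphi(t)$.
\item If $\diag(t')z\geq\diag(t)z$, then $\varphi(t')\leq\varphi(t)$.
\end{enumerate}
In both cases, $\varphi(t')=\varphi(t)$ implies $x(t')=z$.
\end{proposition}

\begin{proof}
(i) The point $z$ is feasible for $t'$, with objective value at least $\varphi(t)$. If $\varphi(t')=\varphi(t)$, it is therefore the optimal solution.

(ii) Put $p:=\min(t,t')$ and $q:=\max(t,t')$ entrywise. The assumption says that $t_j=p_j$ if $z_j>0$ and $t_j=q_j$ if $z_j<0$. So $z$ is the $(p,q)$-accord point.

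Let $u$ be any maximizer of the continuous function $\varphi$ on the box $[p,q]$, and let $w:=x(u)$. Put $v_j:=p_j$ if $w_j\geq0$ and $v_j:=q_j$ otherwise. Then $\diag(v)w\leq\diag(u)w$. By (i) and the maximality of $\varphi(u)$, we get $\varphi(v)=\varphi(u)$ and $x(v)=w$. Thus $w$ is a $(p,q)$-accord point as well, and $w=z$ by Proposition~\ref{propAccord}.

Now $x(u)=z$ and $\diag(t)z\leq\diag(u)z$, so (i) gives $\varphi(t)\geq\varphi(u)\geq\varphi(t')$. If $\varphi(t')=\varphi(t)$, then $t'$ is itself a maximizer, and the choice $u=t'$ yields $x(t')=z$.
\end{proof}

\paragraph{From LP to AVLP.}
When $H=0$ and $h=0$, the family \eqref{par} consists of LP problems. Their solution stability determines the behaviour of the following nonconvex problem.

\begin{theorem}\label{thmLocal}
Suppose that the family of LP problems
\begin{align}\label{parLp}
\max\ (c+\diag(t)g)^Tx \st (A+G\diag(t))x\leq b,\qquad t\in[-1,1]^n,
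\end{align}
is solution stable. Then the problem
\begin{align}\label{mixed}
\max\ c^Tx+g^T|x| \st Ax+G|x|\leq b
\end{align}
has exactly one locally optimal solution. This solution is globally optimal, and it is the $(e,-e)$-accord point of~\eqref{parLp}.

If the data depend on a further parameter $\omega$ and \eqref{parLp} is solution stable jointly in $(\omega,t)$, then \eqref{mixed} is solution stable in~$\omega$.
\end{theorem}

\begin{proof}
The accord point is feasible for \eqref{mixed}. In the orthant $\diag(s)x\geq0$, where $s\in\{\pm1\}^n$, problem \eqref{mixed} is a restriction of the bounded LP problem \eqref{parLp} with $t=s$. Hence \eqref{mixed} has a globally optimal solution. It remains to show that every locally optimal solution $z$ is the accord point.

Put $K:=\{k;\,z_k=0\}$ and $Z:=\{t\in[-1,1]^n;\,\diag(t)z=|z|\}$. Then $Z$ is the face of the cube with free coordinates~$K$; let $S$ be the set of its vertices. For every $t\in Z$, the point $z$ is feasible for \eqref{parLp}, with the same slacks as in~\eqref{mixed}. Denote
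$$
r(t,y):=c+\diag(t)g-(A+G\diag(t))^Ty.
$$
For each $s\in S$, the point $z$ is optimal for the LP problem obtained by restricting \eqref{mixed} to the orthant $\diag(s)x\geq0$. So there is $y^s\geq0$, vanishing on the constraints inactive at $z$, such that
$$
r_j(s,y^s)=0\quad(j\notin K),\qquad s_k\,r_k(s,y^s)\leq0\quad(k\in K).
$$
As in the proof of \cite[Theorem~1]{Hla2025}, we combine the multipliers of these orthants. For $t\in Z$, we use the convex combination
$$
y(t):=\sum_{s\in S}\Big(\prod_{k\in K}\frac{1+s_kt_k}{2}\Big)\,y^s.
$$
The entry $r_j(t,y)$ depends only on $t_j$ and $y$, and it is affine in~$y$. If $|t_j|=1$, then only vertices with $s_j=t_j$ contribute to $y(t)$. Consequently, $r_j(t,y(t))=0$ for $j\notin K$, and
\begin{align}\label{inward}
t_k\,r_k(t,y(t))\leq0\quad\mbox{whenever } k\in K \mbox{ and } |t_k|=1.
\end{align}
By \eqref{brouwer}, applied in the coordinates $K$, there is $t\in Z$ with $t_kr_k(t,y(t))=|r_k(t,y(t))|$ for all $k\in K$. A nonzero value here would force $|t_k|=1$ and contradict \eqref{inward}. Hence $r(t,y(t))=0$. Thus $y(t)$ is dual feasible for \eqref{parLp} and complementary to~$z$. So $z=x(t)$, and $z$ is the accord point.

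For the last claim, let $z(\omega)$ be the optimal solution of \eqref{mixed} and let $\omega_i\to\omega$. By splitting the sequence into finitely many subsequences, we may assume that $s=\sgn(z(\omega_i))$ is constant. Then $z(\omega_i)=x(\omega_i,s)\to x(\omega,s)$ and $\diag(s)x(\omega,s)\geq0$. The limit is thus the accord point for $\omega$, that is,~$z(\omega)$.
\end{proof}

Theorem~\ref{thmLocal} extends a well-known fact from equations to optimization. If the square matrix $A+G\diag(t)$ is nonsingular for all $t\in[-1,1]^n$, then $Ax+G|x|=b$ has a unique solution \cite{Roh,WuShe}. This is the case of a zero objective, with each equation written as two inequalities.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Solution stability}

\paragraph{Solution stability in interval LP.}
For strictly feasible LP problems, continuity follows from uniqueness. This is standard, and we include the short proof.

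\begin{lemma}\label{lmmCont}
A family of LP problems \eqref{lp}, parametrized by $(M,b,c)$, is solution stable if each member has a unique optimal solution and a point $x^0$ with $Mx^0<b$.
\end{lemma}

\begin{proof}
Take a sequence of members, with optimal solutions $x^i$, converging to a member with optimal solution $x$ and strictly feasible point~$x^0$. There are $\lambda_i\to0$ such that $z^i:=(1-\lambda_i)x+\lambda_ix^0$ is feasible for the $i$th member for all large~$i$. Suppose that $\|x^i-z^i\|\geq\varepsilon>0$ infinitely often. The point of the segment from $z^i$ to $x^i$ at distance $\varepsilon$ from $z^i$ is feasible for the $i$th member and at least as good as~$z^i$. A limit point of these points is an optimal solution of the limit problem at distance $\varepsilon$ from $x$, a contradiction. Hence $x^i\to x$.
\end{proof}

\paragraph{Solution stability in interval AVLP.}
The three notions of stability are ordered as follows.

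\begin{proposition}\label{propChain}
Under nondegenerate $B$-stability, the relaxation is solution stable. If the relaxation is solution stable, then so is the interval AVLP problem, and each of its realizations has exactly one local optimum.
\end{proposition}

\begin{proof}
In the first case, complementary slackness shows that $M_B^{-1}b_B$ is the only optimal solution of \eqref{lp}, and this vector is continuous in the data. For the second claim, note that $A-D\diag(t)\in\bm{M}$ for all $A\in\bm{A}$, $D\in\bm{D}$ and $t\in[-1,1]^n$. Apply Theorem~\ref{thmLocal} with $G=-D$, $g=0$ and $\omega=(A,b,c,D)$.
\end{proof}

Neither implication can be reversed. For the first one, see Example~\ref{exSmall}. For the second, maximize $x$ subject to $x\leq[2,3]$ and $-|x|\leq-1$. This problem is solution stable, but its relaxation has an infeasible realization.

\paragraph{Worst case optimal value.}
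The weakest of the three notions already makes both bounds exact.

\begin{theorem}\label{thmExact}
If the interval AVLP problem is solution stable, then
$$
\ul{f}^L=\ul{f}=\ul{f}^U.
$$
Problem \eqref{lower} has a unique optimal solution $x^*$, and $\ul{f}$ is attained at the realization \eqref{worstFam} with $t=\sgn(x^*)$, whose coefficients are all endpoints of their intervals.
\end{theorem}

\begin{proof}
The family \eqref{worstFam} is solution stable. It has the form \eqref{par} with $G=A_\Delta\geq0$, $g=-c_\Delta\leq0$, $H=-\ul{D}$ and $h=0$. Let $x^*$ be its $(e,-e)$-accord point and $s:=\sgn(x^*)$. Since $\diag(s)x^*=|x^*|$, the point $x^*$ is feasible for \eqref{lower} with objective value $\varphi(s)$. Therefore
$$
\varphi(s)\leq\ul{f}^L\leq\ul{f}\leq\varphi(s).
$$
Any optimal solution of \eqref{lower} is feasible for \eqref{worstFam} with $t=s$ and has objective value at least $\varphi(s)$ there, so it equals~$x^*$.

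The iterative method stops, since the values $\varphi(t^k)$ decrease strictly until it does and there are finitely many sign vectors. Suppose that it stops because $\varphi(t^{k+1})\geq\varphi(t^k)$, and put $z:=x(t^k)$. We have
$$
\diag(t^{k+1})z=|z|\geq\diag(t^k)z.
$$
Proposition~\ref{propComp}(ii) gives $\varphi(t^{k+1})=\varphi(t^k)$ and $x(t^{k+1})=z$. Thus $z=x(\sgn(z))$, and Proposition~\ref{propAccord} yields $z=x^*$. Hence $t^{k+1}=s$ and $\ul{f}^U=\varphi(s)$.
\end{proof}

So $\ul{f}$ is the optimal value of the single problem \eqref{lower}, which is an LP problem if $A_\Delta\geq\ul{D}$. By continuity, the optimal values of the realizations fill the whole interval $[\ul{f},\ol{f}]$. The exactness of $\ul{f}^U$ is not established in \cite{Hla2025} even under basis stability.

In \cite[Example~1]{Hla2025}, a tie between two optimal solutions causes $\ul{f}^L<\ul{f}$. The continuity requirement cannot be omitted either.

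\begin{example}
Consider the problem
$$
\max\ x \st -1\leq x\leq1,\ \ -|x|\leq-1,\ \ ax\leq0,
$$
where $a\in[-1,1]$. The unique optimal solution is $1$ for $a\leq0$ and $-1$ for $a>0$. Thus $\ul{f}=-1$, whereas \eqref{lower} is infeasible and $\ul{f}^L=-\infty$.
\end{example}

\paragraph{Best and worst case optimal values: computation.}
Solving \eqref{best} or \eqref{lower} orthant by orthant takes $2^n$ LP problems. If the relaxation is solution stable, far fewer suffice. For $s\in\{\pm1\}^n$, consider
\begin{align}
\label{lpBest}
&\max\ (c_c+\diag(s)c_\Delta)^Tx \st \big(A_c-(A_\Delta+\ol{D})\diag(s)\big)x\leq\ol{b},\\
\label{lpWorst}
&\max\ c_c^Tx-c_\Delta^T|x| \st (A_c-\ul{D}\diag(s))x+A_\Delta|x|\leq\ul{b}.
\end{align}
There are no sign restrictions on~$x$. Problem \eqref{lpWorst} becomes an LP problem when $|x|$ is replaced by a new variable $u$ with $-u\leq x\leq u$.

\begin{theorem}\label{thmAlg}
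Let the relaxation be solution stable. There is exactly one $s\in\{\pm1\}^n$ for which the optimal solution of \eqref{lpBest} has sign $s$, and the optimal value for this $s$ is~$\ol{f}$. The same holds for \eqref{lpWorst} and~$\ul{f}$. Each of the two sign vectors can be found by a randomized algorithm that solves at most $\exp(2\sqrt{n})$ LP problems in expectation.
\end{theorem}

\begin{proof}
Let the parameter $s$ range over $[-1,1]^n$. Then \eqref{lpBest} is solution stable, since it consists of realizations of the relaxation. Replacing $|x|$ by $\diag(t)x$ in \eqref{lpWorst} also gives realizations of the relaxation, so \eqref{lpWorst} is solution stable by Theorem~\ref{thmLocal} with $\omega=s$. Both families have the form \eqref{par} with $G\leq0$ and $g\geq0$, and we treat them together.

We have $\diag(s)x\leq|x|$, with equality for $s=\sgn(x)$. Hence the maximum of $\varphi$ over $\{\pm1\}^n$ is the optimal value of \eqref{best} in the first case and of \eqref{lower} in the second. The latter is $\ul{f}$ by Proposition~\ref{propChain} and Theorem~\ref{thmExact}.

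Call an index $j$ \emph{wrong} at $s\in\{\pm1\}^n$ if $s_j\neq\sgn(x_j(s))$. Take a face of the cube with free coordinates~$J$. Put $p_j=1$ and $q_j=-1$ for $j\in J$, and let $p_j=q_j$ be the fixed value of the coordinate for $j\notin J$. The vertices of the face with no wrong index in $J$ correspond bijectively to the $(p,q)$-accord points. By Proposition~\ref{propAccord}, there is exactly one such vertex.

For $J=\{j\}$, this says that $j$ is wrong at exactly one end of each edge in direction~$j$. Direct the edge away from that end. For general $J$, it says that every face of this orientation has exactly one sink.

Consider an arc $s\to s'$. Then $\diag(s')x(s)\geq\diag(s)x(s)$, so $x(s)$ is feasible for $s'$ with objective value at least $\varphi(s)$. Either $\varphi(s')>\varphi(s)$, or the values are equal, $x(s')=x(s)$, and $s'$ has one wrong index fewer than~$s$. Hence the orientation is acyclic. A directed path leads from every vertex to the sink, so the sink maximizes~$\varphi$. One LP problem reveals all outgoing edges of a vertex, and the bound for the Random-Facet algorithm applies.
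\end{proof}

For rational data with a solution stable relaxation, each sign vector certifies the exact value in polynomial time. So computing $\ol{f}$ or $\ul{f}$ is not NP-hard on this class unless $\mathrm{NP}=\mbox{co-NP}$. The theorem also applies to ordinary interval LP ($\bm{D}=0$). There, computing $\ol{f}$ is NP-hard in general, as it includes the maximization of $e^T|x|$ over a polytope.

\paragraph{Necessity of uniqueness.}
Basis stability requires all realizations of the relaxation to lie in a certain set of LP data. We now determine which other sets can play this role.

Call a set $\mathcal{U}$ of triples $(M,b,c)$ with $c\neq0$ \emph{admissible} if it is open, problem \eqref{lp} has an optimal solution for each of its triples, and $(M,b,c)\in\mathcal{U}$ implies $(M,b-Mz,c)\in\mathcal{U}$ for every $z\in\R^n$. The last condition means that the position of the origin does not matter. For example, the triples for which a given basis satisfies both optimality conditions strictly form an admissible set. An interval or real AVLP problem is \emph{covered} by $\mathcal{U}$ if all realizations of its relaxation belong to~$\mathcal{U}$.

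\begin{theorem}\label{thmNec}
For an admissible set $\mathcal{U}$, the following are equivalent:
\begin{enumerate}[(i)]
\item every LP problem in $\mathcal{U}$ has a unique optimal solution;
\item $\ul{f}^L=\ul{f}$ for every covered problem;
\item $\ul{f}^U=\ul{f}$ for every covered problem;
\item for every covered problem, $\ul{f}$ is attained with all coefficients at endpoints;
\item every covered real AVLP problem has exactly one local optimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $b$ can be decreased slightly within $\mathcal{U}$, every LP problem in $\mathcal{U}$ is strictly feasible. Under (i), the relaxation of a covered problem is therefore solution stable by Lemma~\ref{lmmCont}. Proposition~\ref{propChain} and Theorem~\ref{thmExact} give (ii)--(v).

Suppose that $(M,b,c)\in\mathcal{U}$ has two optimal solutions. After moving the origin to their midpoint, they are $\pm d$, where $d_k>0$ for some~$k$. The optimal value is $c^Td=0$. Let $y\geq0$ be dual optimal, so that $M^Ty=c$ and $b^Ty=0$, and put $\kappa:=e^Ty$. We construct three problems, all covered by $\mathcal{U}$ for sufficiently small $\delta>0$.

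First, keep the constraints $Mx\leq b$ and take the objective vector $c+\tau e_k$ with $\tau\in[-\delta,3\delta]$. The optimal value is $0$ for $\tau=0$, and it is always at least $|\tau|d_k$. So $\ul{f}=0$ is attained only at $\tau=0$. The iterative method examines only $\tau\in\{-\delta,\delta,3\delta\}$. Hence (iii) and (iv) fail.

Second, maximize $c^Tx$ over
$$
X:=\{x;\,Mx-\delta|x_k|e\leq b\}.
$$
Multiplying the constraints by $y$ gives
\begin{align}\label{tie}
c^Tx\leq\delta\kappa|x_k|\quad\mbox{for all } x\in X.
\end{align}
The points $\pm d$ satisfy all constraints of $X$ strictly. So for some $\eta>0$, both points $\pm d+\eta c$ lie in $X$ and their $k$th entries have opposite signs. Their objective value is $\eta c^Tc>0$. On each of the half-spaces $x_k\geq0$ and $x_k\leq0$, the problem is a restriction of an LP problem from $\mathcal{U}$, so it attains a positive maximum. By \eqref{tie}, the maximizers have $x_k\neq0$. Thus there are two local optima, and (v) fails.

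Third, keep $X$ and take the objective vector $c'=c+\tau e_k$ with $|\tau|\leq\delta\kappa$. Then $\ul{f}^L\leq0$ by \eqref{tie}. On the other hand, for every $\tau$ one of the points $\pm d+\eta c$ has objective value $|\tau|d_k+\eta c^Tc'$. For small $\delta$ we have $c^Tc'\geq\frac12c^Tc$, so $\ul{f}\geq\frac12\eta c^Tc>0$. Hence (ii) fails.
\end{proof}

Openness cannot be dropped. Degenerate $B$-stability permits ties, yet it still gives $\ul{f}^L=\ul{f}$. To see this, let $z$ be the solution of
$$
(A_c)_Bz+(A_\Delta-\ul{D})_B|z|=\ul{b}_B
$$
and put $s:=\sgn(z)$. Then $z$ is the basic solution for the matrix $A_c+(A_\Delta-\ul{D})\diag(s)\in\bm{M}$, so it is feasible for \eqref{lower}. Let $x$ be feasible for \eqref{worstFam} with $t=s$, and write $|x|-|z|=\diag(u)(x-z)$ with $u\in[-1,1]^n$. The matrix $M=A_c+A_\Delta\diag(s)-\ul{D}\diag(u)\in\bm{M}$ satisfies $M_B(x-z)\leq0$. The objective vector is a nonnegative combination of the rows of $M_B$, so $x$ is no better than~$z$. Hence $\ul{f}\leq c_c^Tz-c_\Delta^T|z|\leq\ul{f}^L$. This also settles the question on degeneracy raised at the end of~\cite{Hla2025}.

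\paragraph{Arbitrary right-hand sides.}
Solution stability can hold however wide $\bm{b}$ is. By the Oettli--Prager theorem~\cite{OetPra}, the vectors $y\geq0$ satisfying $M^Ty=c$ for some $M\in\bm{M}$ and $c\in\bm{c}$ form the polyhedron
$$
\mathcal{Y}:=\{y\geq0;\ \ul{M}^Ty\leq\ol{c},\ \ol{M}^Ty\geq\ul{c}\}.
$$
Let $\mathcal{B}$ be the set of bases $B$ of $A_c$ with $(A_c)_B^{-T}c_c\geq0$. The following criterion is an interval counterpart of N\"urnberger's condition for stable uniqueness~\cite{Nur}.

\begin{proposition}\label{propAll}
The relaxation is solution stable for every $\bm{b}$ if and only if $\mathcal{Y}$ is nonempty and bounded and each of its points has at least $n$ positive entries. In this case, the subproblem formed by the rows of any $B\in\mathcal{B}$ is nondegenerate $B$-stable, and every realization of the relaxation has an optimal basis in~$\mathcal{B}$.
\end{proposition}

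\begin{proof}
``Only if.'' The set $\mathcal{Y}$ is nonempty by duality. If it were unbounded, normalization and passing to a limit would give $M\in\bm{M}$ and $0\neq y\geq0$ with $M^Ty=0$. Then $Mx\leq-e$ would be infeasible. Finally, suppose that $M^Ty=c$ and $y\geq0$, where the support $I$ of $y$ has fewer than $n$ elements. Put $b_i=0$ for $i\in I$ and $b_i=1$ otherwise. Then all sufficiently small solutions of $M_Ix=0$ are optimal, contradicting uniqueness.

``If.'' For a set $B$ of $n$ rows, let $C_B$ consist of the pairs $(M,c)\in\bm{M}\times\bm{c}$ for which $M_B^Tu=c$ has a solution $u\geq0$. The set $C_B$ is closed because $\mathcal{Y}$ is compact. For a pair in $C_B$, every such $u$ is positive. Moreover, $M_B$ is nonsingular, since otherwise we could move $u$ along a null vector until an entry vanishes. Hence $C_B$ is also relatively open, so it is either empty or all of $\bm{M}\times\bm{c}$. The latter happens exactly for $B\in\mathcal{B}$, which proves the claim on subproblems. Since $\mathcal{Y}\neq\emptyset$, Carath\'eodory's theorem shows that $\mathcal{B}\neq\emptyset$. Thus every realization is dual feasible.

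If $Mx<0$ had no solution for some $M\in\bm{M}$, Gordan's theorem would give $0\neq y\geq0$ with $M^Ty=0$, which is a recession direction of~$\mathcal{Y}$. So every realization is strictly feasible, for every~$b$. It therefore has a basic dual optimal solution, whose support is some $B\in\mathcal{B}$. By complementary slackness, $M_B^{-1}b_B$ is the only optimal solution. Lemma~\ref{lmmCont} gives continuity.
\end{proof}

The criterion can be checked by solving $\binom{m}{n-1}+1$ LP problems, which is a polynomial number if $n$ or $m-n$ is fixed. In general, even testing real data for degeneracy is NP-complete~\cite{ChaKab}. When the criterion holds, both values are determined by just $n$ constraints.

\begin{corollary}
Under the condition of Proposition~\ref{propAll}, we have
$$
\ol{f}=\min_{B\in\mathcal{B}}\ol{f}_B,\qquad \ul{f}=\min_{B\in\mathcal{B}}\ul{f}_B,
$$
where $\ol{f}_B$ and $\ul{f}_B$ are the best and worst case values of the basis stable subproblem with rows~$B$.
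\end{corollary}

\begin{proof}
Deleting rows cannot decrease either value. Conversely, let $z$ be the optimal solution of \eqref{best} or \eqref{lower}. By Theorem~\ref{thmLocal}, it solves the LP problem obtained by substituting $\diag(\sgn(z))x$ for~$|x|$. This is a realization of the relaxation, so it has an optimal basis $B\in\mathcal{B}$, and $z$ remains optimal when the other rows are deleted. Thus $z$ is the accord point of the subproblem. By Theorem~\ref{thmLocal}, it solves the subproblem's version of \eqref{best} or \eqref{lower}. In the second case we conclude by Theorem~\ref{thmExact}.
\end{proof}

\begin{example}\label{exSmall}
Consider the interval AVLP problem
\begin{align*}
\max\ x_2 \st [-4,-2]\,x_1+x_2-|x_1|&\leq[0,12],\\
[2,4]\,x_1+x_2-|x_1|&\leq6,\\
[5,7]\,x_1+x_2&\leq5.
\end{align*}
The first column of $\bm{M}$ is $([-5,-1],[1,5],[5,7])^T$ and the second is~$e$. The set $\mathcal{Y}$ contains $(\frac12,\frac12,0)^T$ and lies in the unit simplex. It contains no unit vector, because no interval in the first column contains zero. So Proposition~\ref{propAll} applies.

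The iterative method first finds the solution $(\frac12,2)^T$, and then $(\frac12,\frac32)^T$, which has the same sign. Hence $\ul{f}=\frac32$, and the active rows are $\{1,3\}$. For $s=(-1,1)^T$, problem \eqref{lpBest} has the optimal solution $(-1,11)^T$ of sign~$s$. Hence $\ol{f}=11$, and the active rows are $\{1,2\}$. Both the basis and the orthant change, so the problem is not basis stable.
\end{example}

\begin{example}
Let $m=2n$ and divide the rows into $n$ pairs. Suppose that $\ul{c}>0$, $\ul{M}e>0$, and the rows of $\ol{M}$ in the $j$th pair are nonpositive outside column~$j$. Every $y\in\mathcal{Y}$ has a positive entry in each pair, and $\mathcal{Y}$ is bounded because $y^T\ul{M}e\leq e^T\ol{c}$. If $B$ contains one row of each pair, then $M_B$ is a nonsingular M-matrix, so $B\in\mathcal{B}$. Thus Proposition~\ref{propAll} applies. For $\bm{b}=[0,e]$, each of these $2^n$ bases is the only optimal basis of some realization: take $b_i=0$ for $i\in B$ and $b_i=1$ otherwise.
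\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The optimal basis of an interval AVLP problem may take exponentially many values without affecting the exactness of either bound on the worst case. It is enough that the optimal solution never ties or jumps. Among open conditions on the relaxation that ignore the position of the origin, excluding ties is both necessary and sufficient.

Two questions remain. First, can $\ol{f}$ and $\ul{f}$ be computed in polynomial time whenever the relaxation is solution stable? We have proved only a subexponential bound, and it uses nothing but the orientation of the cube. Second, which acyclic unique sink orientations arise from solution stable interval LP problems?

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
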